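# Containing One Coherent Data Point in Nuclear Norm Matrix Completion: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** To complete non-uniform data, Liu and Li build a dictionary from the nuclear norm solution. This is useful only when that solution is wrong, and it can be exact only when the wrong solution still spans the true subspace. We ask what a wrong solution still gets right, for the simplest non-uniform data: an incoherent matrix with one extra column of arbitrary magnitude. For an $n\times n$ matrix of rank $r$ and coherence $\mu$, the error stays inside that column once the sampling rate exceeds $(\mu r/n)^{2/3}$, up to logarithms. This is the usual rate raised to the power $2/3$, and it is optimal. For uniformly distributed data with one distant point there is a sharp transition at $n^{4/3}(\frac13\log n)^{1/3}$ observed entries. Above it every other point is recovered exactly, and below it almost none is. At lower rates, nuclear norm minimization cannot fail locally on any matrix in general position of rank at least two. With polylogarithmically many entries per row, it is either exact or its errors cannot be covered by $n/\mathrm{polylog}(n)$ rows and columns.

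## 1 Introduction

A low-rank data matrix $L_0$, observed on a random index set $\Omega$, is commonly completed by the program of Candès and Recht [1]:
$$\min_L\|L\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(L-L_0)=0.\tag{1}$$
Following Liu and Li [2], we call it CONO. They observed that unevenly distributed data points (columns) can make the row space coherent, and that CONO may then fail. Their remedy, Low-Rank Factor Decomposition (LRFD), returns $AZ^*$, where $A$ is a dictionary and $Z^*$ solves
$$\min_Z\|Z\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(AZ-L_0)=0.\tag{2}$$
Their theory asks for a low-rank $A$ whose column space contains that of $L_0$. Their algorithm takes $A$ from the output of CONO. Whether a *failed* run of CONO supplies such a dictionary is not examined, and this suggests the following problem.

**Problem 1 (Confinement).** Let $L_0=[x,M]$, where $M$ is incoherent and $x$ is a single data point that CONO may get wrong. At what sampling rate does CONO still return $M$ exactly? At what rate does its output still span the columns of $M$?

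Existing guarantees for (1) do not answer this. They were improved by Gross [3] and Chen [4], and brought to the optimal order $\mu r\log n/n$ by Hariri [5] and Yan et al. [6]. All of them concern recovery of the entire matrix, and they become vacuous once one column has leverage close to one.

Results that allow such a column change the method. Chen et al. [7] sample according to leverage scores. Kelner et al. [8] complete most rows and columns of any low-rank matrix by a different algorithm. Closest to our setting, Chen, Xu, Caramanis and Sanghavi [9] note that corrupted columns can ruin standard completion, and they recover the uncorrupted columns at nearly the usual rate by adding a trimming step and a column-sparse term. The barrier found here therefore belongs to CONO and is not a lack of information.

Our contributions are as follows.

- We determine the worst-case sampling rate for confinement, up to logarithms, in terms of the leverage scores and for every aspect ratio. Neither the magnitude nor the leverage of $x$ enters.
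- For uniform data with one distant point, we prove an all-or-nothing transition and find its exact constant. When the point is sufficiently distant, the same threshold decides whether the output of CONO contains the true subspace.
- We show that sparse random sampling admits no local failures, simultaneously for all matrices in general position.

## 2 Summary of Main Notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|\cdot\|_\infty$ for its largest absolute entry, $\|\cdot\|_{2,\infty}$ for its largest row norm, and $\operatorname{col}(\cdot)$ for its column space. The Euclidean norm of a vector is $|\cdot|$. A *line* is a row or a column.

The matrix $L_0=[x,M]$ has $m$ rows, and its columns are indexed by $0,\dots,n$. Columns $1,\dots,n$ are called *regular*. The skinny SVD of $M$ is $U\Sigma V^T$, its rank is $r$, and $v_j=V^Te_j$. Let $U_0$ be an orthonormal basis of $\operatorname{col}(L_0)$, and put
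$$\alpha=\|U_0\|_{2,\infty}^2,\qquad\beta=\|V\|_{2,\infty}^2,\qquad\gamma=\max(\alpha,\beta),\qquad N=m+n+1,\qquad\ell=\log N.$$
In the notation of [2], $\alpha=\mu_1(L_0)\operatorname{rank}(L_0)/m$ and $\beta=\mu_2(M)r/n$. The coherence $\mu_2(L_0)$ is never used.

Each entry belongs to $\Omega$ independently with probability $p$. The *sampling graph* has the lines as vertices and $\Omega$ as its edge set. The set of rows observed in column $0$ is $S$, and $P_S$ is the corresponding coordinate projection. The submatrix of $F$ with rows in $S$ is $F_S$. Vectors supported on $S$ are identified with vectors in $\mathbb R^S$. The letters $C,c$ denote positive constants that may change from line to line.

## 3 Analysis, Theory and Algorithm

### 3.1 Why Can One Point Spoil the Others?

Suppose that a solution of (1) is wrong in column $0$ only, and that this column lies outside $\operatorname{col}(M)$. Column $0$ of its dual certificate is then a unit vector $h$ supported on $S$. The certificate has operator norm one, so all its other columns are orthogonal to $h$.

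Now take a regular column that is observed in exactly one row $i$ of $S$. If $h_i\neq0$, orthogonality forces the certificate to vanish at that entry. Thus row $i$ can use only the observations that lie on a 4-cycle through the edge $(i,0)$. It has about $mnp^3$ of these, rather than $np$. This count is the source of the exponent $2/3$.

### 3.2 When Is the Error Confined?

**Theorem 1 (Confinement).** *There is an absolute constant $C$ such that, if*
$$C\max\{\alpha^{2/3},\ (\alpha\beta)^{1/3},\ \beta\}\log^5N\ \le\ p\ \le\ \tfrac12,$$
*then with probability at least $1-N^{-10}$ the solution of (1) is unique and has the form $[y,M]$.*

The maximum equals $\max\{(\alpha\gamma)^{1/3},\gamma\}$. A rate of order $\gamma$ is needed in the worst case even without $x$, since otherwise the whole support of a line may be missed. The other term is needed too.

**Proposition 1 (Optimality).** *For every even $a\le m$ and every $b\le n$, there is a rank-two $L_0$ with $\alpha=2/a$ and $\beta=1/b$ that has the following property. If $20\alpha\le p\le\frac14(\alpha\gamma)^{1/3}$, then with probability at least $3/4$ no solution of (1) has the form $[y,M]$.*

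In particular, the requirement $p\gtrsim\alpha^{2/3}$ remains however many regular points are collected.

Next we consider points spread uniformly over a subspace, together with one distant point *in the same subspace*.

**Theorem 2 (Sharp threshold).** *Fix $r\ge2$ and $\varepsilon,\theta>0$. Let $m=n$, and let $a_1,\dots,a_n,b_0,\dots,b_n$ be independent uniform unit vectors in $\mathbb R^r$. Set*
$$M_{ij}=\langle a_i,b_j\rangle,\qquad x_i=\tau\langle a_i,b_0\rangle.$$
*Assume that $C_r\log^2n/n\le p\le1/2$ and $\tau\ge3\sqrt{pn}$. With probability tending to one, $L_0$ does not solve (1), and the following hold.*

*(a) If $n^2p^3\ge(\frac13+\varepsilon)\log n$, the solution is unique, has rank $r+1$, and is exact on all $n$ regular columns. Its column space contains $\operatorname{col}(L_0)$.*

*(b) If $n^2p^3\le(\frac13-\varepsilon)\log n$, every solution is exact on fewer than $\theta n$ regular columns. If moreover $\tau\ge n^3$, no solution has a column space containing $\operatorname{col}(L_0)$.*

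### 3.3 How Far Does the Error Spread Otherwise?

Call a rank-$r$ matrix $(\langle a_i,b_j\rangle)_{ij}$, with $a_i,b_j\in\mathbb R^r$, *in general position* if any $r$ of the $a_i$ are linearly independent, and so are any $r$ of the $b_j$. This places no restriction on coherence or conditioning.

**Theorem 3 (No local failure).** *There are absolute constants $C,c>0$ with the following property. Let $m=n$ and $d=pn\ge C\log n$. With probability at least $1-n^{-10}$, the following holds simultaneously for all $L_0$ in general position with $2\le\operatorname{rank}(L_0)<d/4$. If $\hat L\ne L_0$ solves (1), then more than $cn/d^3$ lines are needed to cover the nonzero entries of $\hat L-L_0$.*

So when $d$ is polylogarithmic, the single distant point of Theorem 2 causes errors in $n/\mathrm{polylog}(n)$ lines. The theorem excludes failure in a single line for all $p$ up to order $n^{-2/3}$. By Theorem 2(a), this range is optimal up to a factor $\log^{1/3}n$.

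### 3.4 An Algorithm for the Dictionary

The dictionary of [2] comes from a CONO solution $\hat L$ by truncating the SVD and normalizing the columns. Neither step enlarges the column space. In the setting of Theorem 2(b) with $\tau\ge n^3$, a dictionary obtained in this way from (1) therefore cannot give exact recovery. The true dictionary already succeeds at $p=C_r\log n/n$.

Above the threshold, one pruning step suffices.

1. Solve (1) for $\hat L$.
2. Form $A$ by deleting each column of $\hat L$ that is not in the span of the others.
3. Solve (2) and output $AZ^*$.

Under the hypotheses of Theorem 1, this returns $L_0$ with probability at least $1-2N^{-10}$ whenever $x\in\operatorname{col}(M)$. Indeed, no regular column is deleted because $\beta<1$, while $y$ is deleted exactly when $y\notin\operatorname{col}(M)$. Hence $\operatorname{col}(A)=\operatorname{col}(L_0)$. Estimate (3) below, applied to every column, shows that $L_0$ is the only feasible value of $AZ$.

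## 4 Conclusion and Future Work

At bounded rank and coherence, CONO completes a square matrix from about $n\log n$ entries. It needs about $n^{4/3}$ entries to keep that matrix intact when one coherent point is appended.

Several questions remain. Theorem 1 treats one exceptional point, and we do not know the rate for many points whose observed rows overlap. The dictionary statement in Theorem 2(b) is proved only for $\tau\ge n^3$. Theorem 3 counts wrong lines without bounding the size of the errors, and we do not know whether $n/d^3$ can be raised to a constant fraction of $n$.

## 5 Mathematical Proofs

We use two standard facts.

*Duality* [1]. A feasible $\hat L$ with skinny SVD $\hat U\hat\Sigma\hat V^T$ solves (1) if and only if it has a *certificate*. This is a matrix $G$ supported on $\Omega$ with $\|G\|\le1$ and $\langle G,\hat L\rangle=\|\hat L\|_*$. Such a $G$ certifies every solution. It has the form $\hat U\hat V^T+W$, where $\hat U^TW=0$, $W\hat V=0$ and $\|W\|\le1$.

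*Bernstein's inequality* [10]. Let $X_k$ be independent centered matrices of dimensions at most $N^2$. Suppose that $\|X_k\|\le b$, and that both $\|\sum\mathbb EX_kX_k^T\|$ and $\|\sum\mathbb EX_k^TX_k\|$ are at most $\sigma^2$. Then $\|\sum X_k\|\le C(\sigma\sqrt\ell+b\ell)$ with probability at least $1-N^{-200}$.

### 5.1 Proof of Theorem 1

Until Lemma 5 we assume only that $C\gamma\ell^2\le p\le1/2$. Since $\gamma\ge1/N$, this makes $N$ large. By Bernstein's inequality, with probability at least $1-N^{-100}$,
$$\tfrac p2I\preceq U_0^TP_SU_0\preceq\tfrac{3p}2I,\tag{3}$$
$$\sum_{j\ge1:\,(i,j)\in\Omega}v_jv_j^T\succ0\quad\text{for every row }i.\tag{4}$$
We condition on a set $S$ satisfying (3).

The candidate solution comes from an auxiliary problem in which $M$ is known, a device used for outlier pursuit in [11].

**Lemma 1.** *There are a vector $y$ agreeing with $x$ on $S$, a vector $h$ supported on $S$, and a matrix $F\in\mathbb R^{m\times r}$, all determined by $L_0$ and $S$, such that:*

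*(i) $[h,F]$ is an orthonormal basis of $\operatorname{col}([h,U])$, and $\langle[h,FV^T],[y,M]\rangle=\|[y,M]\|_*$;*

*(ii) $\|h\|_\infty^2\le\eta:=6\alpha/p$, $\ \|F\|_{2,\infty}\le8\sqrt\alpha$, and $\|F_S\|^2\le3p/2$;*

*(iii) if $y\notin\operatorname{col}(M)$, then $h\in\operatorname{col}(P_SU_0)$.*

**Proof.** Choose $y$ to minimize $\|[y,U\Sigma]\|_*=\|[y,M]\|_*$ subject to $y_S=x_S$. Let $[h,F]$ be a certificate for $[y,U\Sigma]$, so that $h$ is supported on $S$. By (3), every $u\in\operatorname{col}(P_SU_0)$ satisfies $\|u\|_\infty^2\le(2\alpha/p)|u|^2$.

Suppose first that $y\notin\operatorname{col}(M)$. Then $[h,F]$ is the polar factor of $[y,U\Sigma]$, and so it is an orthonormal basis of $\operatorname{col}([y,U])$. By (3), $h\notin\operatorname{col}(U)$, which gives (i). Also $h=P_Sh\in\operatorname{col}(P_SU_0)$. This gives (iii) and the bound on $h$.

Suppose next that $y\in\operatorname{col}(M)$. Then $[h,F]=U\tilde V^T+wz^T$, where $[\tilde V,z]$ is orthogonal, $w\perp U$ and $|w|\le1$. The vector $z$ spans the kernel of $[y,U\Sigma]$, so $z_0\ne0$.

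Let $\mathcal N$ be the space of vectors supported on $S$ and orthogonal to $U$. Taking traces in (3) gives $|S|\ge pr/(2\alpha)\ge2r$. An extreme point of $\mathcal N\cap[-1,1]^S$ thus has at least $|S|/2$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $\xi\in\mathcal N$ with $\|\xi\|_\infty^2\le2/|S|\le4\alpha/p$.

Replace the $\mathcal N$-component of $w$ by a multiple of $\xi$ that makes $|w|=1$. The result is still a certificate, and it satisfies (i). Now $h$ is the orthogonal sum of a vector in $\operatorname{col}(P_SU)$ and a multiple of $\xi$. Cauchy–Schwarz gives $\|h\|_\infty^2\le6\alpha/p$.

In either case, each $f\in\operatorname{col}(F)$ has the form $(I-hh^T)Uu$. Since $|U^Th|^2\le3p/2\le3/4$, we have $|u|\le2|f|$. Therefore
$$|f_i|\le\big(\sqrt\alpha+\sqrt{3p\eta/2}\big)|u|\le8\sqrt\alpha\,|f|.$$
Finally, $|f_S|\le|U_Su|$, and $f=Uu$ outside $S$. Hence $|f_S|^2/|f|^2\le|U_Su|^2/|u|^2\le3p/2$. ∎

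**Lemma 2.** *Assume (4). Suppose that $K\in\mathbb R^{m\times n}$ is supported on the observed regular entries and satisfies*
$$h^TK=0,\qquad F^TK=V^T,\qquad KV=F,\qquad\|K-FV^T\|<1.\tag{5}$$
*Then $[y,M]$ is the unique solution of (1).*

**Proof.** Put $E=\operatorname{diag}(1,V)$. By (5) and Lemma 1(i), $G=[h,K]$ is a certificate for $[y,M]$. Its right singular space for the singular value one is exactly $\operatorname{col}(E)$. Every solution satisfies $\hat L=G\hat V\hat\Sigma\hat V^T$ with $\operatorname{col}(\hat V)\subseteq\operatorname{col}(E)$.

The difference of two solutions is therefore $[h,F]DE^T$ with $D$ symmetric, and it vanishes on $\Omega$. By (4), the last $r$ columns of $D$ vanish. By symmetry only $D_{00}$ remains. It is zero because $D_{00}h$ vanishes on $S$. ∎

We construct $K$ with an exact form of the golfing scheme of Gross [3]. Write the regular part of $\Omega$ as a union of $t=\lceil12\ell\rceil$ independent Bernoulli batches, each of rate $q\ge p/t$.

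**Lemma 3.** *Let $T$ be a space of matrices of dimension at most $N^2$. Let $\nu$ be a norm on $T$ with $N^{-1}\|Z\|_F\le\nu(Z)\le N\|Z\|_F$. Let $\mathcal R_1,\dots,\mathcal R_t$ be independent copies of a random linear map $\mathcal R$. Suppose that each fixed $Z\in T$ satisfies*
$$\nu(\mathcal P_T\mathcal RZ-Z)\le\nu(Z)/2,\qquad\|\mathcal P_{T^\perp}\mathcal RZ\|\le\omega\,\nu(Z)$$
*with probability at least $1-N^{-20}$. Then for each fixed $Z\in T$, with probability at least $1-N^{-15}$, there is $K\in\sum_k\mathcal R_k(T)$ with $\mathcal P_TK=Z$ and $\|K-Z\|\le3\omega\,\nu(Z)$.*

**Proof.** Set $Z_0=Z$ and $Z_k=Z_{k-1}-\mathcal P_T\mathcal R_kZ_{k-1}$. The maps $\Phi Z=Z_t$ and $\mathcal KZ=\sum_k\mathcal R_kZ_{k-1}$ are linear, and $\mathcal P_T\mathcal K=\mathcal I-\Phi$.

Use independence and a union bound. With the stated probability,
$$\nu(\Phi Z')\le2^{-t}\nu(Z'),\qquad\|\mathcal P_{T^\perp}\mathcal KZ'\|\le2\omega\,\nu(Z')$$
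hold for $Z'=Z$ and for every member of a fixed orthonormal basis of $T$. It follows that $\|\Phi Z'\|_F\le2^{-t}N^3\|Z'\|_F$ and $\|\mathcal P_{T^\perp}\mathcal KZ'\|\le2\omega N^2\|Z'\|_F$ for all $Z'\in T$.

Take $K=\mathcal K(\mathcal I-\Phi)^{-1}Z$. Then $\mathcal P_TK=Z$ and $\|K-Z\|\le(2+4\cdot2^{-t}N^6)\,\omega\,\nu(Z)$. ∎

Call $K_S\in\mathbb R^{S\times n}$ a *partial certificate* if $h^TK_S=0$ and $K_SV=F_S$. Its *defect* is $\|K_S-F_SV^T\|$. It *extends* if rows outside $S$, supported on $\Omega$, can be added to it so that (5) holds.

**Lemma 4.** *Each of the following holds with probability at least $1-N^{-14}$ over the observations in the rows outside $S$.*

*(a) A given partial certificate of defect at most $c/\ell$ extends.*

*(b) Every partial certificate of defect at most $c/\sqrt r$ extends.*

**Proof.** Let $F'=F_{S^c}$. By Lemma 1, $F'^TF'\succeq I/4$. Hence an orthonormal basis $U'$ of $\operatorname{col}(F')$ satisfies $\|U'\|_{2,\infty}\le16\sqrt\alpha$. Let $T=\{U'B^T+B'V^T\}$, where $B,B'$ are arbitrary, and set
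$$W=K_S-F_SV^T,\qquad H=-F'(F'^TF')^{-1}F_S^TW,\qquad Z=F'V^T+H\in T.$$
Note that $WV=0$ and $\|H\|\le\sqrt{6p}\,\|W\|$. Suppose that $\mathcal P_TK'=Z$, and stack $K_S$ on $K'$ to form $K$. Then $K$ satisfies the three equations in (5), and
$$\|K-FV^T\|\le3\|W\|+\|K'-Z\|.$$
So it suffices to find such a $K'$, supported on $\Omega$, with $\|K'-Z\|\le1/2$.

Following Chen [4], take
$$\nu(Y)=\max\big(\|Y\|_\infty/\sqrt\gamma,\ \|Y\|_{2,\infty},\ \|Y^T\|_{2,\infty}\big).$$
Let $\mathcal R$ be $1/q$ times the restriction to one batch. For $\nu(Y)=1$ and $\Delta=\mathcal RY-Y$, Bernstein's inequality bounds each of
$$\sqrt\gamma\,\|\Delta\|,\qquad\|\Delta V\|_{2,\infty},\qquad\|\Delta^TU'\|_{2,\infty}$$
by $C(\sqrt{\gamma\ell/q}+\gamma\ell/q)$. Since
$$\mathcal P_T\Delta=U'U'^T\Delta+\Delta VV^T-U'U'^T\Delta VV^T,$$
the norm $\nu(\mathcal P_T\Delta)$ is at most a constant times the sum of these three quantities. So Lemma 3 applies with $\omega=C\ell/\sqrt p$.

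We have $\nu(F'V^T)\le8\sqrt\gamma$ and $\nu(H)\le C\sqrt p\,\|W\|$. Lemma 3 therefore gives $\|K'-Z\|\le C\ell(\sqrt{\gamma/p}+\|W\|)$, which proves (a).

For (b), apply Lemma 3 to $F'V^T$ only. Since $\|\mathcal P_T(e_ie_j^T)\|_F^2\le C\gamma$, Bernstein's inequality also gives $\mathcal P_T\mathcal P_\Omega\mathcal P_T\succeq(p/2)\mathcal P_T$. For any $W$, the matrix $K''=\mathcal P_\Omega(\mathcal P_T\mathcal P_\Omega\mathcal P_T)^{-1}H$ then satisfies $\mathcal P_TK''=H$ and
$$\|K''-H\|_F^2\le\|K''\|_F^2\le2\|H\|_F^2/p\le12r\|W\|^2.$$
Adding $K''$ to the matrix supplied by Lemma 3 proves (b). ∎

It remains to treat the rows in $S$. There we use the observations in pairs.

**Lemma 5.** *At the rate of Theorem 1, with probability at least $1-N^{-15}$, some partial certificate supported on $\Omega$ has defect at most $c/\ell$.*

**Proof.** Put $\rho=1/q+\eta\ell/q^2\le C(\ell/p+\alpha\ell^3/p^3)$. Enlarging the constant in Theorem 1 makes $\rho\gamma\ell^4$ as small as we wish. Let
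$$T=\{BV^T:B\in\mathbb R^{S\times r},\ h^TB=0\},\qquad\nu(BV^T)=\max\big(\|B\|_{2,\infty}/\sqrt\alpha,\ \|B\|/\sqrt p\big).$$
By Lemma 1, $\nu(F_SV^T)\le8$.

*The sampling map.* For $i<k$ in $S$, let $w_{ik}=h_ke_i-h_ie_k$. Then $\sum_{i<k}w_{ik}w_{ik}^T=I-hh^T$. For a column $j$, let $\delta_i$ indicate that $(i,j)$ is in the batch, and let $D=\operatorname{diag}(\delta_i)_{i\in S}$. Define $\mathcal R$ by multiplying column $j$ by
$$R_j=q^{-2}\sum_{i<k}\delta_i\delta_k\,w_{ik}w_{ik}^T=q^{-2}\big((h^TDh)D-Dhh^TD\big).$$
The range of $R_j$ is supported on the batch and orthogonal to $h$. Moreover, $\mathbb ER_j=I-hh^T$ and $R_j^2=q^{-2}(h^TDh)R_j$.

Fix $Z=BV^T$ with $\nu(Z)=1$. Its $j$th column $z=Bv_j$ satisfies $z\perp h$, $|z|^2\le p\beta$ and $\|z\|_\infty^2\le\alpha\beta$. The columns $\Delta_j=R_jz-z$ of $\Delta=\mathcal RZ-Z$ are independent and centered.

*Variances.* Given $\delta_i=\delta_k=1$, the mean of $h^TDh$ is at most $q+2\eta$. Hence $\mathbb ER_j^2\preceq\rho I$, and
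$$\mathbb E|\Delta_j|^2\le\rho p\beta.\tag{6}$$
For a unit vector $u\perp h$, put $c_{ik}=\langle w_{ik},u\rangle\langle w_{ik},z\rangle$ and $\chi_i=\delta_i/q-1$. Expanding, and using $u,z\perp h$, gives
$$\langle u,\Delta_j\rangle=\sum_i\chi_i\big(u_iz_i+h_i^2\langle u,z\rangle\big)+\sum_{i<k}\chi_i\chi_k\,c_{ik}.$$
These terms are uncorrelated. We sum their variances over $j$, using $\sum_jv_jv_j^T=I$ and $|B^Tw_{ik}|^2\le4\eta\alpha$. This yields
$$\Big\|\sum_j\mathbb E\Delta_j\Delta_j^T\Big\|\le\frac{2(\alpha+\eta p)}q+\frac{4\eta\alpha}{q^2}\le C\rho\alpha.\tag{7}$$

*Sizes.* For each column, outside an event of probability $N^{-100}$, Bernstein's inequality gives
$$h^TDh\le C\rho q^2,\qquad|Dz|^2\le C\beta(qp+\alpha\ell),\qquad|h^TDz|\le C\sqrt{\alpha\beta}\,\big(\sqrt{q\ell}+\sqrt\eta\,\ell\big).$$
Since $\rho(qp+\alpha\ell)\le C$, these imply
$$|\Delta_j|\le C\sqrt{\rho\beta},\qquad\|\Delta_j\|_\infty\le C\rho\sqrt{\alpha\beta}.\tag{8}$$
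Set $\Delta_j$ to zero on its exceptional event and recenter it. We always have $|\Delta_j|\le N^3$, so recentering shifts it by at most $N^{-97}$, which is negligible below. Bounds (6) and (7) are preserved.

*Conclusion.* Apply Bernstein's inequality, with (6)–(8), to $\sum_j\Delta_je_j^T$, to $\sum_j\Delta_jv_j^T$, and to each row of the latter. As $\gamma\le p$, we obtain
$$\max\big(\|\Delta\|,\ \|\Delta V\|/\sqrt p,\ \|\Delta V\|_{2,\infty}/\sqrt\alpha\big)\le C\ell\sqrt{\rho\gamma}=:\omega.$$
Here $\omega\ell$ is as small as we wish. Since $h^T\Delta=0$, we have $\mathcal P_T\Delta=\Delta VV^T$. Lemma 3, applied to $F_SV^T$, finishes the proof. ∎

Given $S$, the observations inside and outside the rows $S$ are independent. Lemmas 5, 4(a) and 2 now prove Theorem 1. ∎

### 5.2 Proof of Proposition 1

**Lemma 6.** *For any $\Omega$, let $[g,K]$ be a certificate for a solution $\hat L$.*

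*(a) If $\hat L=[y,M]$ with $y\notin\operatorname{col}(M)$, then $[g,KV]$ is an orthonormal basis of $\operatorname{col}(\hat L)$, and $g^TK=0$.*

*(b) If $x_S\neq0$, put $\hat x=P_Sx/|x_S|$. Then both $|g-\hat x|^2$ and $|K^T\hat x|^2$ are at most $2\|M\|_*/|x_S|$.*

**Proof.** (a) The row space of $\hat L$ is $\operatorname{col}(\operatorname{diag}(1,V))$. The certificate $G=[g,K]$ maps it isometrically onto $\operatorname{col}(\hat L)$, and $G^Tg=G^TGe_0=e_0$.

(b) We have $|x_S|\le\|\hat L\|_*=\langle G,L_0\rangle\le|x_S|\langle g,\hat x\rangle+\|M\|_*$. Combine this with $|g|\le1$ and $\langle g,\hat x\rangle^2+|K^T\hat x|^2\le1$. ∎

Let $u$ be the indicator of the first $a$ rows. Let $z$ equal $+1$ on half of these rows, $-1$ on the other half, and $0$ elsewhere. Let $M$ consist of $b$ copies of $u$ followed by zero columns. Take $x=\tau z$, with $\tau$ large in terms of $a$ and $b$.

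With probability at least $1-2e^{-20}$, the set $S'=S\cap\{1,\dots,a\}$ contains both signs of $z$. In that case choose, as a function of $S$, a row $i\in S'$ whose sign is not in the strict majority on $S'$.

Suppose that $[y,M]$ is a solution. Then $y\notin\operatorname{col}(M)$. By Lemma 6, $g$ is supported on $S'$ and is as close as we like to $z_{S'}/|z_{S'}|$. Also, $KV$ is a unit vector parallel to $u-\langle g,u\rangle g$. Hence $g_i\ne0$ and $(KV)_i^2\ge1/(2a)$.

Let $k$ count the nonzero columns of $M$ that are observed both in row $i$ and in another row of $S'$. From $g^TK=0$ and $\|K\|\le1$ we get $(KV)_i^2\le k/b$. Thus $k\ge\max(1,b/(2a))$.

But $\mathbb Ek\le abp^3$. By Markov's inequality, this event has probability at most
$$2a\min(a,b)\,p^3\le\frac{8p^3}{\alpha\gamma}\le\frac18.\qquad∎$$

### 5.3 Proof of Theorem 2

Constants may now depend on $r,\varepsilon,\theta$, and all events hold with probability tending to one. Write $s=|S|=(1+o(1))pn$ and $\Lambda=n^2p^3$.

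The empirical second moments of $(a_i)_{i\le n}$, $(a_i)_{i\in S}$ and $(b_j)_{j\ge1}$ tend to $I/r$. In particular $\gamma\le C/n$. The uniform law of large numbers for slabs gives the following.

**(U)** For each $\kappa_0>0$ there is $\zeta>0$ such that, for every unit $z$, at most a fraction $\kappa_0$ of the vectors in each of these three families have inner product with $z$ in $(-\zeta,\zeta)$.

The leverage of column $0$ in $L_0$ is at least
$$\frac{\tau^2}{n+\tau^2}\ge\frac{9p}{1+9p}>\frac{3p}2.$$
Suppose a subgradient of the nuclear norm at $L_0$ had its zeroth column $g$ supported on $S$. This leverage would then equal $|U_0^Tg|^2$, which is at most $3p/2$ by (3). So no such subgradient exists, and $L_0$ is not a solution.

By (3), $x$ is the only vector in $\operatorname{col}(M)$ that agrees with $x$ on $S$. It follows that $y\notin\operatorname{col}(M)$, both in Lemma 1 and in any solution of the form $[y,M]$.

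**Part (a).** If $\Lambda\ge\log^{16}n$, apply Theorem 1. Otherwise $s=n^{1/3+o(1)}$ and $ps\to0$. By Lemmas 2 and 4(b), it suffices to find a partial certificate supported on $\Omega$ with defect $o(1)$.

Condition on the data and on $S$. Put $\hat h=\sqrt s\,h$ and $\hat v_j=\sqrt n\,v_j$. By Lemma 1(iii), $\hat h_i=(\sqrt r+o(1))\langle a_i,z\rangle$ on $S$ for some unit $z$. Thus the $\hat h_i$ and the $\hat v_j$ are bounded, and they inherit (U).

Call a regular column $j$ a *link* if it is observed in exactly two rows $i<k$ of $S$. For a link put $w_j=\hat h_ke_i-\hat h_ie_k$, and otherwise put $w_j=0$. A given column links a given pair with probability $\pi=p^2(1-p)^{s-2}$. With $\Lambda'=n\pi s=(1+o(1))\Lambda$, we have
$$\mathbb Ew_jw_j^T=(\Lambda'/n)(I-hh^T).$$
For $\phi\in\mathbb R^n$ define $\mathcal D\phi=\sum_j\phi_jw_j\hat v_j^T\in\mathbb R^{S\times r}$. Put $\kappa=\Lambda^{-1/3}$. We need three properties.

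**(P1)** *For some constant $\delta>0$, each $i\in S$ lies in at most $10\Lambda$ links and satisfies $\sum_jw_j(i)^2\hat v_j\hat v_j^T\succeq\delta\Lambda I$.*

The upper bound is a Chernoff bound. For the lower bound, fix $i$ and a unit vector $z$. Count the links $j$ from $i$ to a row $k$ for which $|\hat h_k|\ge\zeta$ and $|\langle\hat v_j,z\rangle|\ge\zeta$. By (U), this count is binomial with mean between $(1-3\kappa_0)\Lambda$ and $2\Lambda$. It is at most $\delta_0\Lambda$ with probability at most
$$e^{-(1-3\kappa_0)\Lambda}(2e/\delta_0)^{\delta_0\Lambda}.$$
Since $\Lambda\ge(1+3\varepsilon-o(1))\log s$, this is $o(1/s)$ for small constants $\kappa_0,\delta_0$. Take a union bound over $i$ and over a net of directions $z$ of mesh $c\zeta$. The net has constant size.

**(P2)** *Let $f\in\mathbb R^{S\times r}$ be any matrix with $h^Tf=0$ and $\|f\|_{2,\infty}\le1$, and put $\phi_j=w_j^Tf\hat v_j/\Lambda'$. Then the row norms of $f-\mathcal D\phi$ sum to at most $\kappa s$.*

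For fixed sign matrices $f$ and $g$, the bilinear form $\langle g,\mathcal D\phi-(I-hh^T)f\rangle$ is a sum of independent centered terms. Each is $O(1/\Lambda)$, and their total variance is $O(s/\Lambda)$. By the scalar Bernstein inequality, the form exceeds $\kappa s$ with probability at most $e^{-c\kappa^2s\Lambda}$. There are only $4^{sr}$ pairs $(f,g)$. Bilinearity extends the bound to all matrices with entries in $[-1,1]$.

**(P3)** *For any fixed $\lambda>0$, every set of $k\le8\kappa s$ rows of $S$ spans at most $\lambda\Lambda k$ links.*

By the binomial tail bound, the failure probability is at most
$$\sum_{1\le k\le8\kappa s}\Big[\frac{es}k\Big(\frac{2k}{\lambda s}\Big)^{\lambda\Lambda}\Big]^k=o(1).$$

We now claim that every $f$ as in (P2) admits a vector $\psi$ with
$$\|\psi\|_\infty\le C/\Lambda,\qquad\|f-\mathcal D\psi\|_{2,\infty}\le1/2.\tag{9}$$
Take $\phi$ from (P2), and let $f'=f-\mathcal D\phi$. By (P1), the rows $f'_i$ are bounded by a constant. By (P2), the set $Q_0$ of rows with $|f'_i|>1/4$ has size at most $4\kappa s$.

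Starting from $Q_0$, repeatedly add any row that has more than $2\lambda\Lambda$ links into the current set. By (P3), this stops at a set $Q$ with $|Q|\le2|Q_0|$. Also by (P3), every nonempty subset of $Q$ contains a row with at most $2\lambda\Lambda$ links inside that subset. So we can order $Q$, and then list the remaining rows of $S$, so that each row has at most $2\lambda\Lambda$ links to earlier rows of $Q$.

For $i\in Q$, let $J_i$ be the set of links from $i$ to later rows. These sets are disjoint. For small $\lambda$, (P1) gives
$$\Gamma_i:=\sum_{j\in J_i}w_j(i)^2\hat v_j\hat v_j^T\succeq(\delta\Lambda/2)I.$$
Put $\phi'_j=w_j(i)\hat v_j^T\Gamma_i^{-1}f'_i$ for $j\in J_i$, and $\phi'_j=0$ for all other $j$. Then $\|\phi'\|_\infty\le C/(\delta\Lambda)$, and the links in $J_i$ contribute exactly $f'_i$ to row $i$ of $\mathcal D\phi'$.

Links from earlier rows contribute at most $C\lambda/\delta$ to any row, with $C$ independent of $\lambda$. Choose $\lambda$ so that this is at most $1/4$. Then $\psi=\phi+\phi'$ satisfies (9).

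The residual in (9) is again orthogonal to $h$, so (9) can be iterated. The matrix $\sqrt nF_S$ has bounded rows, and summing a geometric series gives $\psi$ with $\mathcal D\psi=\sqrt nF_S$ and $\|\psi\|_\infty\le C/\Lambda$.

Then $K_S=\sum_j\psi_jw_je_j^T$ is a partial certificate supported on $\Omega$. Its absolute row sums are $O(1)$ and its absolute column sums are $O(1/\Lambda)$, so $\|K_S\|=O(\Lambda^{-1/2})$. Since $\|F_S\|=O(\sqrt p)$, its defect is $o(1)$. This proves (a).

**Part (b).** Call $i\in S$ *isolated* if no regular column is observed both in row $i$ and in another row of $S$.

*There are many isolated rows.* A given column violates the condition for $i$ with probability $\pi_1\le p^2s$. It violates the condition for two given rows with probability exactly $p^2$. Given $S$, the expected number of isolated rows is
$$s(1-\pi_1)^n\ge s\,e^{-(1+o(1))\Lambda}.$$
This tends to infinity: for $\Lambda\le1$ use $s\to\infty$, and otherwise use $s\ge(1-o(1))n^{1/3}$. Two given rows are both isolated with probability
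$$(1-2\pi_1+p^2)^n\le(1-\pi_1)^{2n}(1+2p^2)^n.$$
Since $np^2\to0$, Chebyshev's inequality shows that the number of isolated rows tends to infinity in probability.

*No solution has the form $[y,M]$.* Otherwise Lemma 6(a) applies. The unit vector $g$ lies in $\operatorname{col}(P_SU)$, so it vanishes on at most $r-1$ rows of $S$.

Let $i$ be isolated with $g_i\ne0$. Then $g^TK=0$ forces row $i$ of $K$ to vanish. Since $\operatorname{col}(U)\subseteq\operatorname{col}([g,KV])$, row $i$ of $U$ equals $g_i\,g^TU$. No two of the $a_i$ are parallel, so there is at most one such $i$. Hence there are at most $r$ isolated rows, a contradiction.

*Few columns are exact.* Suppose a solution $\hat L$ is exact on a set $J$ of at least $\theta n$ regular columns. Then $\hat L$ also solves the problem in which these columns are fully revealed. By (U), $V_J^TV_J\succeq cI$. Therefore
$$K_S=F_S(V_J^TV_J)^{-1}V^TP_J$$
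is a partial certificate, supported on the columns $J$, with defect $O(\sqrt p)=o(1)$.

Lemma 4(b) holds for all partial certificates of small defect at once, so it applies although $J$ depends on $\Omega$. By Lemma 2, the enlarged problem has the unique solution $[y,M]$. Thus $\hat L=[y,M]$, which was just excluded.

*The subspace is lost.* Let $\tau\ge n^3$, and let $G=[g,K]$ certify a solution $\hat L$. Let $I'$ be the set of isolated rows with $|\langle a_i,b_0\rangle|\ge1/2$. Isolation is independent of the data. Hence $|I'|\to\infty$ and $\sum_{i\in I'}a_ia_i^T\succeq c|I'|\,I$.

For $i\in I'$ and $(i,j)\in\Omega$ with $j\ge1$, we have $(K^T\hat x)_j=K_{ij}\hat x_i$. Now use Lemma 6(b), together with $\|M\|_*\le n$ and $|x_S|\le\tau\sqrt n$. This gives
$$|K^Te_i|^2\le\frac{2\|M\|_*\,|x_S|}{x_i^2}\le8n^{-3/2}.$$

Suppose that $\operatorname{col}(L_0)\subseteq\operatorname{col}(\hat L)$. Since $r\ge2$, there is a unit vector $u\in\operatorname{col}(L_0)$ orthogonal to $g$. Then $u=GG^Tu=KK^Tu$, so $u_i^2\le8n^{-3/2}$ on $I'$.

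On the other hand, $u_i=\langle a_i,z\rangle$ for some $z$ with $|z|^2\ge1/n$. So the average of $u_i^2$ over $I'$ is at least $c/n$. This is a contradiction. ∎

### 5.4 Proof of Theorem 3

We may assume that $cn/d^3\ge1$. For a vertex set $D$ of the sampling graph, let $\partial D$ be the set of its neighbors outside $D$. Call $z\in\partial D$ *private* if:

- it has exactly one neighbor in $D$;
- it has no neighbor in $\partial D$;
- it shares no neighbor outside $D\cup\partial D$ with another vertex of $\partial D$.

**Lemma 7.** *With probability at least $1-n^{-10}$, all degrees are at most $2d$, and every set $D$ of $k\le cn/d^3$ vertices has at least $dk/4$ private neighbors.*

**Proof.** The degree bound is a Chernoff bound. Fix $D$ and expose the edges that meet it. Except with probability $e^{-c'dk}$, for an absolute $c'>0$, we have $|\partial D|\le2dk$, and at least $dk/2$ vertices of $\partial D$ have exactly one neighbor in $D$.

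The number of these vertices that fail to be private is at most
$$Y=2e(\partial D)+\sum_{z'\notin D\cup\partial D}d_{z'}\mathbf 1\{d_{z'}\ge2\}.$$
Here $e(\partial D)$ counts the edges inside $\partial D$, and $d_{z'}$ counts the neighbors of $z'$ in $\partial D$. The terms depend on disjoint sets of unexposed edges.

Since $\Pr(d_{z'}=l)\le(2dkp)^l/l!$ and $2edkp\le1$,
$$\log\mathbb Ee^Y\le e^2p(2dk)^2+3n(2edkp)^2\le Cd^4k^2/n\le dk/8$$
when $c$ is small. Thus $\Pr(Y\ge dk/4)\le e^{-dk/8}$. A union bound over at most $(3n)^k$ sets for each $k$ completes the proof. ∎

The rest of the argument is deterministic. It reads the certificate as an equilibrium stress, a viewpoint taken from rigidity theory [12].

Now let $r=\operatorname{rank}(L_0)$. Write $a_v\in\mathbb R^r$ for the true factor of a vertex $v$, whether row or column. Let $\hat L$ be a solution with certificate $G$, and regard the entries of $G$ as weights on undirected edges. Attach to each vertex $v$ the corresponding row $f_v$ of $\hat U\hat\Sigma^{1/2}$ or $\hat V\hat\Sigma^{1/2}$. Then
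$$\hat L_{ij}=\langle f_i,f_j\rangle,\qquad f_v=\sum_{z\sim v}G_{vz}f_z.\tag{10}$$
Suppose that a set $W$ of at most $cn/d^3$ lines covers the errors. We show that $\hat L=L_0$.

*Splitting the factors.* Let $\mathcal A$ be the span of the $f_i$ over the rows outside $W$. Let $\mathcal B$ be the corresponding span for columns, and put $\mathcal E=\mathcal A\cap\mathcal B$. The inner product has rank $r$ on $\mathcal A\times\mathcal B$ and is nondegenerate on $\mathcal E$. Hence $\dim\mathcal E\le r$.

Call a vertex *far* if it lies outside $W\cup\partial W$. By (10), far vertices have $f_v\in\mathcal E$. By the degree bound, at least $r$ rows and at least $r$ columns are far. The far submatrix therefore has rank $r$, so $\dim\mathcal E=r$. Its two factorizations differ by an isomorphism $R:\mathbb R^r\to\mathcal E$. That is, $f_i=Ra_i$ and $f_j=R^{-T}a_j$ for far rows $i$ and far columns $j$.

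For all rows $i$ and columns $j$, write
$$f_i=R\tilde a_i+t_i,\qquad f_j=R^{-T}\tilde a_j+t_j,\qquad t_i,t_j\perp\mathcal E.$$
On every edge $vz$, feasibility reads
$$\langle\tilde a_v,\tilde a_z\rangle+\langle t_v,t_z\rangle=\langle a_v,a_z\rangle.\tag{11}$$
Pairing with far vertices shows that $\tilde a_v=a_v$ for all $v\notin W$. Thus $D=\{v:\tilde a_v\ne a_v\}$ is a subset of $W$.

If $v\notin D\cup\partial D$, then (11) gives $t_v\perp t_z$ for every neighbor $z$. By (10),
$$|t_v|^2=\sum_{z\sim v}G_{vz}\langle t_v,t_z\rangle=0.\tag{12}$$
In particular, $D=\emptyset$ implies $\hat L=L_0$.

*Counting private neighbors.* Let $z$ be a private neighbor of $D$, adjacent to $v\in D$. There are two cases.

If $t_z=0$, then (11) gives $a_z\perp\tilde a_v-a_v$. By general position, at most $r-1$ neighbors of $v$ are of this kind.

If $t_z\ne0$, take any neighbor $z'\ne v$ of $z$. By privacy, $z'$ lies outside $D\cup\partial D$, and $z$ is its only neighbor in that set. Equations (10) and (12) give $0=t_{z'}=G_{z'z}t_z$, so $G_{z'z}=0$. Hence $f_z=G_{zv}f_v$. Two neighbors of $v$ of this kind would have parallel true factors. General position forbids this, because $r\ge2$.

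So $D$ has at most $r|D|$ private neighbors. As $r<d/4$, Lemma 7 forces $D=\emptyset$. ∎
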